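# Sharp Failure Probabilities for AdaGrad with Bounded Iterates: Radius Thresholds under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Wang showed that, under finite variance, the average iterate of AdaGrad can have constant error with probability $\exp(-O(\log^2T))$, even if all iterates stay within an arbitrarily small distance $D$ of a minimizer. We determine how far this lower bound can be raised in the same model: smooth convex objectives, history-dependent oracles, and fixed algorithm parameters. The answer depends on how $D$ compares with the learning rate $\eta$.

Consider AdaGrad-Norm with initial stepsize at most $1/L$, on any convex $L$-smooth objective with a unique minimizer. The largest probability of a small fixed error is $\Theta(T^{-1})$ for $D\ge\eta$, $\Theta(T^{-3/2})$ for $\eta/2<D<\eta$, and $\Theta(T^{-2}\log T)$ for $D=\eta/2$. For $D<\eta/2$ it is $\exp(-(I+o(1))\log^2T)$, with $I$ explicit.

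We also find the worst-case error over all objectives at confidence $1-\delta$, up to constant factors. For both AdaGrad-Norm and AdaGrad, in a fixed dimension $d\ge2$, with $T$ large and $\delta$ small, it is $\min\{1,\Psi(\delta)/\sqrt T\}$. Here $\Psi(\delta)=\delta^{-1/2}$ for $D\ge\eta/2$. For $D<\eta/2$, $\Psi(\delta)=\exp(\sqrt{\kappa_2\log(1/\delta)})/\log^{1/4}(1/\delta)$ with $\kappa_2=-\frac12\log(1-4D^2/\eta^2)$.

## 1 Introduction

AdaGrad [5, 12] and its scalar version AdaGrad-Norm [17] divide each stochastic gradient by an accumulator that never decreases. One very large gradient can therefore slow all later progress. When the noise has only a finite variance, such gradients are frequent enough to spoil high-probability guarantees [4].

Convex analyses often assume that the iterates stay within distance $D$ of a minimizer [15, 16]. Ou and Wang [15, Theorem 3.5] proved that no value of $D$ restores a polynomial rate with polylogarithmic confidence dependence. On one fixed quadratic, their oracle gives the average iterate a constant error with probability $\exp(-O(\log^2T))$ along a sequence of horizons. Their upper bound on this probability, from Markov's inequality, is $O(T^{-1/2})$. We ask where the truth lies between these bounds.

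There are four answers, separated by the radii $\eta/2$ and $\eta$. A step is always shorter than $\eta$, and the accumulator grows by a large factor only when the step has length close to $\eta$. Such a step fits in the ball from its center when $D\ge\eta$, and from its boundary when $D\ge\eta/2$. In a smaller ball it does not fit at all, so the accumulator must be raised by many separate rare events. Consequently, the bound of Ou and Wang improves to an inverse polynomial exactly when $D\ge\eta/2$. Below that radius their order $\log^2T$ is optimal, and we find its best constant.

A second question is the price of confidence when the objective may depend on the horizon and on $\delta$. Below the radius $\eta/2$, this price exceeds every power of $\log(1/\delta)$ but is smaller than every power of $1/\delta$. We compute it up to a constant factor.

### 1.1 Our contributions

Table 1 collects the rates. Each entry is both an upper and a lower bound.

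1. **Four regimes on a fixed objective.** Theorem 3.1 determines the largest probability of a small fixed error for AdaGrad-Norm. It covers every smooth convex objective with a unique minimizer, provided $b_0\ge\eta L$. One infinite-horizon oracle attains the exponent at all large times.
2. **The exact price of confidence.** Theorem 3.4 determines the worst-case error jointly in large $T$ and small $\delta$, for both algorithms and each fixed $d\ge2$. Its lower bound also applies when gradients are clipped at a fixed multiple of the accumulator.
3. **An upper bound without a stability assumption.** Theorem 3.7 holds for every finite-variance oracle. It bounds the probability that a run has a large error while staying within a radius $D<\eta/2$.

| Radius | Probability of a fixed error$^a$ | Confidence factor $\Psi(\delta)$$^b$ |
|---|---|---|
| $D\ge\eta$ | $\Theta(T^{-1})$ | $\delta^{-1/2}$ |
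| $\eta/2<D<\eta$ | $\Theta(T^{-3/2})$ | $\delta^{-1/2}$ |
| $D=\eta/2$ | $\Theta(T^{-2}\log T)$ | $\delta^{-1/2}$ |
| $D<\eta/2$ | $\exp(-(I+o(1))\log^2T)$ | $\exp(\sqrt{\kappa_2\log(1/\delta)})/\log^{1/4}(1/\delta)$ |

**Table 1.** Results for the uniform average under finite variance and almost surely bounded iterates. $^a$AdaGrad-Norm, a fixed objective with a unique minimizer, $b_0\ge\eta L$, and the worst oracle. $^b$Both algorithms, $d\ge2$, and the worst objective and oracle.

### 1.2 Related work

**Lower bounds on confidence.** Chezhegov et al. [4] use one large initial gradient to prove inverse-power dependence on $\delta$ for the last iterate. Ou and Wang [15] introduce a cascade of alternating pulses, which respects any radius and affects the averaged output. We use both ideas, and our case $D\ge\eta$ is a direct adaptation of the first. The cascade in [15] pays for one rare event at every consecutive step. Our oracles wait between pulses, and the sharp rates come from determining where and for how long they can wait. Mazumder et al. [11] give a different, anisotropic obstruction for coordinate-wise AdaGrad.

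**Upper bounds for adaptive methods.** The pathwise regret inequality we use is classical [5, 12]. It gives expected rates on bounded domains or along bounded trajectories [8, 15, 16], and regret bounds on bounded domains extend to heavy tails [9]. Attia and Koren [2] obtain polylogarithmic confidence dependence under bounded or sub-Gaussian noise. Liu [10] and Jiang [7] study nonconvex stationarity under heavy tails. Armacki et al. [1] study failure probabilities at a fixed threshold for nonconvex SGD and clipped SGD. We know of no earlier result in which the ratio $D/\eta$ determines the tail.

**Approximate counting.** In the construction for Theorem 3.4, the squared accumulator is multiplied by a constant with probability inversely proportional to its value. This is the rule of Morris's counter [13], analyzed by Flajolet [6]. Moments of log-normal type are known for related processes [3]. Our proofs do not use results from these papers.

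## 2 Preliminaries and setup

**Problem and notation.** We minimize a convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $x^\star$. After translation, $x^\star=0$ and $f(0)=0$. The output is $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$. Positive constants $c,C$ may change between lines and may depend on the fixed data. They never depend on $T$ or $\delta$, and neither do the constants in $\asymp$.

**Oracle and filtration.** The starting point $x_1$ is deterministic. The oracle returns $g_t=\nabla f(x_t)+\xi_t$, with a law that may depend on time and history, as in [15]. We write $\mathcal F_t=\sigma(g_1,\dots,g_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Assumption 1.** The objective is convex and its gradient is $L$-Lipschitz.

**Assumption 2.** For all $t$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

**Assumption 3.** Almost surely, $\|x_t\|\le D$ for all $t$. For coordinate-wise AdaGrad, the condition is $\|x_t\|_\infty\le D$.

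An oracle, together with its starting point, is *admissible* if Assumptions 2 and 3 hold. All our lower bounds start at $x_1=0$.

**Algorithms.** Given $b_0,\eta>0$, AdaGrad-Norm is the unprojected iteration
$$
b_t^2=b_{t-1}^2+\|g_t\|^2,\qquad x_{t+1}=x_t-\eta g_t/b_t .
$$
AdaGrad applies the scalar iteration to each coordinate, with initial accumulator $b_0$. The two coincide when $d=1$.

For $0\le s<\eta$, put $\kappa(s)=-\frac12\log(1-s^2/\eta^2)$. The update gives the identity
$$
\log(b_t/b_{t-1})=\kappa(\|x_{t+1}-x_t\|).\tag{2.1}
$$
Whenever they are defined, let $\kappa_1=\kappa(D)$ and $\kappa_2=\kappa(2D)$. These are the gains in $\log b_t$ from a step along a radius and along a diameter.

## 3 Main results

We first fix the objective and the error level. We then let the objective vary and compute the full confidence dependence. The last theorem drops Assumption 3 from the small-radius upper bound.

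### 3.1 Four regimes on a fixed objective

**Theorem 3.1 (Sharp failure probabilities).** Fix $L,\sigma,\eta,D>0$ and $b_0\ge\eta L$. Let $f$ satisfy Assumption 1 and have a unique minimizer. For AdaGrad-Norm, let $W_T(\varepsilon)$ be the supremum of $\mathbb P\{f(\bar x_T)\ge\varepsilon\}$ over admissible oracles. There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, as $T\to\infty$,
$$
W_T(\varepsilon)\asymp
\begin{cases}
T^{-1},&D\ge\eta,\\
T^{-3/2},&\eta/2<D<\eta,\\
T^{-2}\log T,&D=\eta/2.
\end{cases}\tag{3.1}
$$
For $D<\eta/2$,
$$
W_T(\varepsilon)=\exp\bigl(-(I+o(1))\log^2T\bigr),\qquad
I=\frac1{2\kappa_2}-\frac1{4(2\kappa_2-\kappa_1)}.\tag{3.2}
$$
For each $D$, a single infinite-horizon admissible oracle attains (3.1) within a factor $O(\log^2T)$, or attains (3.2), at all large $T$.

*Proof sketch.* A constant error requires the accumulator, or the noise martingale in the regret bound, to reach order $T$. One pulse of that size has probability of order $T^{-2}$. In the three cases of (3.1), the oracle has about $T$, $\sqrt T$, and $\log T$ opportunities to emit it without leaving the ball.

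For $D<\eta/2$, the accumulator $b$ must climb from $\sqrt T$ to $T$ by bounded factors. Near the minimizer the oracle can wait about $T$ steps, so it gains $\kappa_1$ in $\log b$ with probability about $T/b^2$. Near the boundary it can wait only about $b$ steps, so it gains $\kappa_2$ with probability about $1/b$. Choosing the cheaper move at each $b=T^s$ gives
$$
I=\int_{1/2}^1\min\Bigl\{\frac{2s-1}{\kappa_1},\frac{s}{\kappa_2}\Bigr\}\,ds .
$$
A two-term recursion for moments proves that no oracle does better. Appendix B contains the proof. ∎

**Remark 3.2.** The theorem applies to the quadratic used in [15, Theorem 3.5], whose curvature is at most $b_0/(2\eta)$. For $D<\eta/2$, the construction there gives the leading constant $4/\kappa(D/4)$ in front of $\log^2T$. As $D/\eta\to0$, this is asymptotic to $128\eta^2/D^2$. The optimal constant $I$ is asymptotic to $5\eta^2/(28D^2)$.

**Remark 3.3.** The exponents depend only on $D/\eta$. The objective, the dimension, and $\sigma$ affect only constants and lower-order terms. The upper bounds hold for every $\varepsilon>0$ and do not use $b_0\ge\eta L$.

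### 3.2 The exact price of confidence

For $\delta\in(0,1)$, write $\ell=\log(1/\delta)$ and define
$$
\Psi(\delta)=
\begin{cases}
\delta^{-1/2},&D\ge\eta/2,\\
\ell^{-1/4}\exp\bigl(\sqrt{\kappa_2\ell}\bigr),&D<\eta/2.
\end{cases}
$$

**Theorem 3.4 (Optimal confidence dependence).** Fix $d\ge2$, $L,\sigma,b_0,\eta,D>0$, and either algorithm. Let $\varepsilon^\star(T,\delta)$ be the infimum of those $\varepsilon$ for which $\mathbb P\{f(\bar x_T)>\varepsilon\}\le\delta$ on every instance satisfying Assumptions 1–3. There are $c,C,T_0,\delta_0>0$ such that, for all $T\ge T_0$ and $\delta\le\delta_0$,
$$
c\min\Bigl\{1,\frac{\Psi(\delta)}{\sqrt T}\Bigr\}
\le\varepsilon^\star(T,\delta)\le
C\min\Bigl\{1,\frac{\Psi(\delta)}{\sqrt T}\Bigr\}.
$$
For $D<\eta/2$, the lower bound is attained by quadratics that depend on $T$ and $\delta$.

*Proof sketch.* Let $D<\eta/2$ and take a quadratic with one nearly flat direction. The oracle can hold the iterate at either end of the corresponding diameter for about $T/k$ steps. It raises the accumulator to $\sqrt{T/k}$ with constant probability. It then completes $k$ more crossings with probability $\exp(-\kappa_2k^2-O(k))$. A final move in the other direction leaves an error of order $\min\{1,e^{\kappa_2k}/\sqrt{kT}\}$. Take $k=\sqrt{\ell/\kappa_2}-O(1)$. The matching upper bound follows from Theorem 3.7. Appendix C gives the details and treats $D\ge\eta/2$. ∎

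**Remark 3.5.** For $D<\eta/2$ and a small constant error, Theorem 3.4 gives the failure probability $\exp(-(1+o(1))\log^2T/(4\kappa_2))$. Since $I>1/(4\kappa_2)$, horizon-dependent objectives have a strictly worse exponent than the fixed objectives of Theorem 3.1.

**Remark 3.6.** Suppose AdaGrad-Norm clips $g_t$ to norm $rb_{t-1}$, for a fixed $r>0$. Choose $D<\eta/2$ with $\kappa_2=\frac12\log(1+r^2)$. By (2.1), clipping never changes a gradient on an admissible instance, so the lower bound applies unchanged. With fixed $r,b_0,\eta$, this rule therefore cannot give a polynomial rate with polylogarithmic confidence dependence. The methods of [4] are different, because their parameters are tuned to the horizon and to $\delta$.

### 3.3 An upper bound without a stability assumption

For $D<\eta/2$, Assumption 3 excludes noise with unbounded conditional support. The next result allows such noise.

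**Theorem 3.7 (Runs that stay in a small ball).** Suppose Assumptions 1 and 2 hold, and let $0<D<\eta/2$. There is $C=C(L,\sigma,b_0,\eta,D)$ such that AdaGrad-Norm satisfies
$$
\mathbb P\Bigl\{f(\bar x_T)>\frac{C\,\Psi(\delta)}{\sqrt T}\ \text{ and }\ \max_{t\le T+1}\|x_t\|\le D\Bigr\}\le\delta
$$
for all $T\ge1$ and $\delta\in(0,1)$. The same holds for AdaGrad, with $\|\cdot\|_\infty$ and a constant that also depends on $d$.

*Proof sketch.* Add the $2k$-th powers of the accumulator and of a rescaled noise martingale, and set the sum to zero when the run exits. Its drift is at most $Ce^{2\kappa_2k}$ times the corresponding quantity of order $2k-2$. The mass lost on exit absorbs the bias caused by discarding the exiting outcomes. Solving this recursion and optimizing over $k$ gives $\Psi$. See Appendix D. ∎

## 4 Conclusion

Under finite variance and bounded iterates, the ratio $D/\eta$ determines the tail of AdaGrad's average error. The lower bound of Ou and Wang has the right order in the exponent precisely when $D<\eta/2$. For larger radii the failure probability is inverse polynomial, with three distinct rates in the setting of Theorem 3.1.

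The radius is a property of the run and not an input, so these results are not a tuning rule. Our lower bounds use history-dependent oracles. We have not determined the corresponding rates for oracles that depend only on the query point, or the coordinate-wise analogue of Theorem 3.1 for $d\ge2$.

## APPENDIX

Appendix A reduces the error to two scalar processes and bounds their increments. Appendices B, C, and D prove the three theorems. Appendix D uses only Appendix A.

## A Shared estimates

We treat AdaGrad-Norm first. If $D<\eta$, set
$$
R_1=e^{\kappa_1},\qquad K=\frac{D(R_1+LD/b_0)}{R_1-1}.
$$
Otherwise set $K=1$. Define
$$
Y_t=\frac{\langle\xi_t,x_t\rangle}K,\qquad N_t=\sum_{s\le t}Y_s,\qquad m_t=\max\{b_t,|N_t|\},\qquad M_T=\max_{0\le t\le T}m_t .
$$

Suppose $\|x_t\|\le D$ for $t\le T$. Sum the identity
$$
\langle g_t,x_t\rangle=\frac{b_t}{2\eta}\bigl(\|x_t\|^2-\|x_{t+1}\|^2\bigr)+\frac{\eta\|g_t\|^2}{2b_t}
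$$
by parts, and use $\|g_t\|^2/b_t\le2(b_t-b_{t-1})$. This gives the classical bound $\sum_{t\le T}\langle g_t,x_t\rangle\le\Gamma b_T$, where $\Gamma=D^2/(2\eta)+\eta$. By convexity,
$$
Tf(\bar x_T)\le\sum_{t\le T}f(x_t)\le\Gamma b_T+K|N_T|\le(\Gamma+K)m_T.\tag{A.1}
$$
On $\{\|x_t\|\le D\}$ we have $\|\nabla f(x_t)\|\le LD$, so
$$
\mathbb E_t\bigl[\|g_t\|^2+Y_t^2\bigr]\le C.\tag{A.2}
$$
For an admissible oracle, Doob's inequality then gives
$$
\mathbb EM_T^2\le CT.\tag{A.3}
$$

**Lemma A.1.** Let $\varphi$ be even and $C^2$, with $\varphi(0)=0$ and with $\varphi''$ nonnegative and nondecreasing on $[0,\infty)$. Put
$$
V_t=\varphi(b_t)+\varphi(N_t),\qquad Q_t=V_t-V_{t-1}-\varphi'(N_{t-1})Y_t .
$$

1. On every outcome, $Q_t\le\frac12(\|g_t\|^2+Y_t^2)\sup\varphi''$.
2. Let $D<\eta$ and $C_0=R_1^2/(R_1-1)^2$. If $R\ge R_1$, $\|x_t\|\le D$, and $b_t\le Rb_{t-1}$, then
$$
Q_t\le C_0(\|g_t\|^2+Y_t^2)\frac{\varphi(Rm_{t-1})}{(Rm_{t-1})^2}
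\le C_0(\|g_t\|^2+Y_t^2)\,\varphi''(Rm_{t-1}).
$$

*Proof.* The function $\varphi'$ is convex on $[0,\infty)$ and vanishes at zero. Hence $\varphi'(u)/u$ is nondecreasing, and $\psi(y)=\varphi(\sqrt y)$ is convex with $\psi'\le\frac12\sup\varphi''$. Part 1 follows from this and Taylor's formula.

For part 2, write $m=m_{t-1}$. The slope of $\psi$ over $[b_{t-1}^2,b_t^2]$ is at most its slope over $[m^2,R^2m^2]$. Thus
$$
\varphi(b_t)-\varphi(b_{t-1})\le\|g_t\|^2\frac{\varphi(Rm)}{(R-1)^2m^2}.
$$
Since $(R+LD/b_0)/(R-1)$ decreases in $R$, the choice of $K$ gives
$$
|Y_t|\le\frac DK\Bigl(R+\frac{LD}{b_0}\Bigr)b_{t-1}\le(R-1)m .
$$
The Taylor remainder of $\varphi(N_t)$ is therefore at most
$$
Y_t^2\int_0^1(1-s)\,\varphi''\bigl(m+s(R-1)m\bigr)\,ds\le Y_t^2\frac{\varphi(Rm)}{(R-1)^2m^2}.
$$
Add the two estimates. Finally, $R^2/(R-1)^2\le C_0$ and $\varphi(u)\le u^2\varphi''(u)$. ∎

For AdaGrad, define these processes separately in each coordinate, replacing $LD$ by $LD\sqrt d$. Then (2.1), (A.2), (A.3), and Lemma A.1 hold in each coordinate. Inequality (A.1) becomes
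$$
Tf(\bar x_T)\le(\Gamma+K)\sum_{i=1}^dm_{T,i}.\tag{A.4}
$$

## B Proof of Theorem 3.1

Write $\Lambda=\log T$. Constants may depend on $f$, $\varepsilon$, and the auxiliary radius $\tau$. Uniqueness of the minimizer, compactness of spheres, and convexity give
$$
\inf_{\|x\|\ge\tau}f(x)/\|x\|>0\qquad\text{for every }\tau>0.\tag{B.1}
$$

### B.1 Upper bounds

By (A.1), it suffices to bound $\mathbb P\{M_T\ge y_T\}$, where $y_T=\varepsilon T/(\Gamma+K)$. For $D\ge\eta$, the bound $C/T$ follows from (A.3).

Now let $D<\eta$, and fix $\tau\in(0,D/2]$ with $D+\tau<\eta$. Call time $t$ *central* if $\|x_t\|<\tau$. This event belongs to $\mathcal F_{t-1}$. By (2.1), $b_t\le e^{\kappa(D+\tau)}b_{t-1}$ at central times. By (A.1) and (B.1),
$$
\#\{t\le T:\ t\text{ is not central}\}\le CM_T.\tag{B.2}
$$

**The case $\eta/2<D<\eta$.** For $y>0$, take $\varphi$ with $\varphi''(u)=\min\{u^2/y^2,1\}$. Then $\varphi(y)=y^2/12$, and $V_t$ is a nonnegative submartingale. Doob's inequality gives
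$$
\mathbb P\{M_T\ge y\}\le12\,\mathbb EV_T/y^2.\tag{B.3}
$$
By Lemma A.1 and (A.2), the drift $\mathbb E_t[V_t-V_{t-1}]$ is at most $Cm_{t-1}^2/y^2$ at central times, and at most $C$ at all times. Summing with (A.3) and (B.2) gives $\mathbb EV_T\le C(T^2/y^2+\sqrt T)$. Hence, for every $D<\eta$ and $y>0$,
$$
\mathbb P\{M_T\ge y\}\le C\Bigl(\frac{T^2}{y^4}+\frac{\sqrt T}{y^2}\Bigr).\tag{B.4}
$$
At $y=y_T$ this is $O(T^{-3/2})$.

**The case $D=\eta/2$.** Put $w_t=D^2-\|x_t\|^2$ and $z_t=b_{t-1}w_t\ge0$. We first show that few iterates are very close to the boundary:
$$
\mathbb E\,\#\{t\le T:\ t\text{ is not central and }z_t\le1\}\le C\Lambda.\tag{B.5}
$$
The update gives
$$
z_{t+1}-z_t=(b_t-b_{t-1})w_t+2\eta\langle g_t,x_t\rangle-\eta^2\|g_t\|^2/b_t,
$$
so $|z_{t+1}-z_t|\le(D+\eta)^2\|g_t\|$. Let $U_t=1/(a+z_t)$ with $a\ge1$. Using $1/b_t\le1/a+a/b_t^2$, we obtain
$$
\begin{aligned}
U_{t+1}-U_t&=\frac{-(z_{t+1}-z_t)+(z_{t+1}-z_t)^2/(a+z_{t+1})}{(a+z_t)^2}\\
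&\le\frac{-2\eta\langle g_t,x_t\rangle+C\|g_t\|^2/a}{(a+z_t)^2}+\frac{\eta^2\|g_t\|^2}{b_t^2},
\end{aligned}
$$
where $C$ does not depend on $a$.

The numerator of the first fraction on the last line has conditional mean at most $-2\eta f(x_t)+C/a$. By (B.1), we can fix $a$ so that this is at most $-c$ at noncentral times. At central times, $z_t\ge\frac34D^2b_{t-1}\ge cb_t$. The quadratic term of that fraction is then at most $C\|g_t\|^2/b_t^2$, and its linear term has nonpositive conditional mean. After summation, the left side of (B.5) is at most
$$
C+C\,\mathbb E\sum_{t\le T}\frac{\|g_t\|^2}{b_t^2}\le C+C\,\mathbb E\log\frac{b_T^2}{b_0^2}\le C\Lambda,
$$
by Jensen's inequality and (A.3). This proves (B.5).

Next suppose $z_t>1$. The step length $s$ is at most $D+\|x_t\|$, so
$$
1-\frac{s^2}{\eta^2}\ge\frac{D-\|x_t\|}\eta\ge\frac{w_t}{\eta^2}>\frac1{\eta^2b_{t-1}} .
$$
Lemma A.1 therefore applies with $R=\max\{R_1,\eta\sqrt{b_{t-1}}\}\le C\sqrt{m_{t-1}}$. For the preceding $\varphi$ with $y=y_T$, the drift at such a time is at most $C\min\{m_{t-1}^3/T^2,1\}$.

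Sum separately over central times, the times counted in (B.5), and the remaining times. By (B.2),
$$
\mathbb EV_T\le C+C\Lambda+C\,\mathbb E\min\{M_T^4/T^2,\,M_T\}.
$$
By (B.4), the last expectation is at most
$$
1+C\int_{\sqrt T}^{T^{2/3}}\Bigl(\frac1y+\frac y{T^{3/2}}\Bigr)dy+C\int_{T^{2/3}}^\infty\Bigl(\frac{T^2}{y^4}+\frac{\sqrt T}{y^2}\Bigr)dy\le C\Lambda .
$$
Now (B.3) gives $W_T(\varepsilon)\le C\Lambda/T^2$.

**The case $D<\eta/2$.** Put $\bar\kappa=\kappa(D+\tau)<\kappa_2$ and $u_k=\mathbb EM_T^k$. These moments are finite because $b_t\le e^{\kappa_2}b_{t-1}$ at all times. For an integer $k\ge2$, take $\varphi(u)=|u|^k$. Doob's $L^k$ inequality gives $u_k\le4\,\mathbb EV_T$.

Apply Lemma A.1 with $R=e^{\bar\kappa}$ at central times and $R=e^{\kappa_2}$ at other times. By (B.2) and $b_0^k\le b_0^2u_{k-2}$,
$$
u_k\le C\max\bigl\{Te^{\bar\kappa k}u_{k-2},\ e^{\kappa_2k}u_{k-1}\bigr\},\qquad u_0=1,\quad u_1\le C\sqrt T,
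$$
with $C$ independent of $k$.

Let $\theta(j)=\max\{(\Lambda+\bar\kappa j)/2,\ \kappa_2j\}$. Since $\theta(k)+\theta(k-1)\ge\Lambda+\bar\kappa k-\bar\kappa/2$, induction gives
$$
\log u_k\le\sum_{j=1}^k\theta(j)+Ck .
$$
Take $k=\lceil\Lambda/\kappa_2\rceil$. The two branches of $\theta$ meet at $\Lambda/(2\kappa_2-\bar\kappa)<k$, so
$$
\sum_{j=1}^k\theta(j)=\frac{\Lambda^2}{2\kappa_2}+\frac{\Lambda^2}{4(2\kappa_2-\bar\kappa)}+O(\Lambda).
$$
Markov's inequality now yields
$$
\log W_T(\varepsilon)\le-\Bigl(\frac1{2\kappa_2}-\frac1{4(2\kappa_2-\bar\kappa)}\Bigr)\Lambda^2+O(\Lambda).
$$
Let $T\to\infty$ and then $\tau\to0$. This proves the upper bound in (3.2).

### B.2 Building blocks for the lower bounds

Fix a unit vector $\mathbf e$. Let $\rho=\eta$ if $D\ge\eta$, and let $\rho=\min\{D,\eta-D\}$ otherwise. Set
$$
\varepsilon_0=\inf_{\|x\|\ge\rho/8}f(x)>0 .
$$
Fix $0<\tau\le\rho/30$. If $\eta/2<D<\eta$, require also $2\tau\le2D-\eta$. By (B.1), choose $0<\gamma\le\min\{\sigma,L\tau\}$ such that $f(x)\ge2\gamma\|x\|$ whenever $\|x\|\ge\tau$. Put $G=2LD$ and $F=2\eta G/\tau$. Throughout, $T$ is large.

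**Quiet steps.** Call a step *quiet* if $\|\xi_t\|\le\gamma$. Smooth convexity gives $\langle\nabla f(x),x\rangle\ge f(x)+\|\nabla f(x)\|^2/(2L)$ [14, Theorem 2.1.5]. Since $\alpha=\eta/b_t\le1/L$, it follows that $\|x-\alpha\nabla f(x)\|^2\le\|x\|^2-2\alpha f(x)$. Treating $\|x_t\|<\tau$ and $\|x_t\|\ge\tau$ separately, a quiet step from the ball satisfies
$$
\|x_{t+1}\|\le\max\{2\tau,\ \|x_t\|-\eta\gamma/b_t\},\qquad\|g_t\|\le G.\tag{B.6}
$$
In particular, it stays in the ball.

**Attempts.** Let $g^\circ$ be a history-dependent vector, put $J=g^\circ-\nabla f(x_t)$, and suppose $\|J\|\le B$. An *attempt of size $B$* succeeds with probability $p=\sigma^2/(2B^2)$ and then returns $g^\circ$. Otherwise its noise is $-pJ/(1-p)$.

The noise has mean zero. For large $B$, its variance $p\|J\|^2/(1-p)$ is at most $\sigma^2$. A failure is then quiet, because its noise has norm at most $\sigma^2/B$. Every size used below tends to infinity with $T$.

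To aim at a point $P$ with $\|x_t-P\|<\eta$, take
$$
g^\circ=\frac{b_{t-1}(x_t-P)}{\sqrt{\eta^2-\|x_t-P\|^2}} .
$$
A success gives $x_{t+1}=P$.

**Warm-up.** From $x_1=0$, use independent symmetric noise $\pm\gamma\mathbf e$ for $\lceil T/4\rceil$ steps. The iterates have norm at most $2\tau$, and the accumulator is $O(\sqrt T)$. At each step, a predictable choice of sign gives $\|g_t\|\ge\gamma$. The number of times that sign occurs is binomial with parameter $1/2$. So the final accumulator is at least $\gamma\sqrt{T/8}$ with probability at least $1/2$. In that case we call the warm-up successful.

**Launch, for $D<\eta$.** Suppose the accumulator is at most a large number $\beta$, and let $1\le n\le C\beta^2$. Take $\lceil2D\beta/(\eta\gamma)\rceil$ noiseless steps. The accumulator stays below $2\beta$, so (B.6) brings the norm down to at most $2\tau$.

Then make up to $n$ attempts aimed at $D\mathbf e$, stopping at the first success. The distance to the target lies in $[D-2\tau,D+2\tau]$, and $D+2\tau<\eta$. The accumulator thus remains $O(\beta)$, and attempts of size $C\beta$ suffice. The launch succeeds with probability at least $cn/\beta^2$. A success raises $\log b_t$ by at least $\kappa_1':=\kappa(D-2\tau)$.

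**Crossing, for $D<\eta/2$.** Start at $\pm D\mathbf e$ with accumulator $\beta\ge\sqrt T$. Make up to $\lfloor\beta/\Lambda\rfloor$ attempts of size $C\beta$ aimed at the antipode, stopping at the first success. Failures move the iterate by at most $\eta G/\Lambda\le\tau$ in total, so the distance to the target stays in $[2D-\tau,2D]$. The crossing succeeds with probability at least $c/(\beta\Lambda)$. A success raises $\log b_t$ by at least $\kappa_2':=\kappa(2D-\tau)$.

**Freezing.** Say that the run *freezes* if, at some time before $3T/4$, the following hold:

- the accumulator is at least $FT$;
- the iterate is within $2\tau$ of one of the points $\pm\rho\mathbf e$;
- all but $o(T)$ earlier iterates have norm at most $2\tau$.

We then switch the noise off. Until time $2T$, the iterate moves by at most $2T\eta G/(FT)=\tau$. Projecting on $\mathbf e$ gives, for every $T'\in[T,2T]$,
$$
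\|\bar x_{T'}\|\ge\tfrac14(\rho-3\tau)-2\tau-o(1)\ge\rho/8,\qquad\text{so}\qquad f(\bar x_{T'})\ge\varepsilon_0.\tag{B.7}
$$
It remains to bound the probability of freezing from below. Whenever a construction ends or cannot continue, its oracle returns exact gradients forever.

### B.3 The four constructions

**The case $D\ge\eta$.** For up to $\lfloor T/2\rfloor$ steps, return $\pm FT\mathbf e$ with probability $\sigma^2/(2F^2T^2)$ each, and zero otherwise. Stop at the first pulse. Its step has length in $[\eta-\tau,\eta)$, so the run stays in the ball and freezes. This happens with probability at least $c/T$.

**The case $\eta/2<D<\eta$.** After a successful warm-up, launch with $n=\lfloor T/4\rfloor$ and $\beta$ equal to the current accumulator. With probability at least $c$, the run reaches $D\mathbf e$ with an accumulator of order $\sqrt T$.

Now make up to $\lfloor c'\sqrt T\rfloor$ attempts of size $2FT$ with $g^\circ=FT\mathbf e$, stopping at the first success. Choose $c'$ so small that failures move the iterate by at most $\tau$ in total. A success moves it by $-s\mathbf e$ with $s\in[\eta-\tau,\eta)$. The new iterate is within $2\tau$ of $(D-\eta)\mathbf e$, and its norm is at most $\eta-D+2\tau\le D$. The run freezes with probability at least $c\sqrt T/T^2$.

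**The case $D=\eta/2$.** A block at scale $\beta\le T^{1/3}$ is a launch with $n=\lfloor\beta^2\rfloor$, followed on success by one attempt of size $2FT$ with $g^\circ=FT\mathbf e$. That attempt starts exactly at $D\mathbf e$. If it succeeds, the iterate lands inside the ball and within $\tau$ of $-D\mathbf e$. Otherwise the block ends with accumulator at most $C_1\beta$, for a constant $C_1\ge2$.

Run blocks at the scales $\beta_i=C_1^iT^{1/6}\le T^{1/3}$ until one succeeds. There are at least $c\Lambda$ blocks, of total length $O(T^{2/3})$. Each succeeds with conditional probability at least $c/T^2$. The run freezes with probability at least $c\Lambda/T^2$.

**The case $D<\eta/2$.** Let
$$
s_\star=\frac{\kappa_2'}{2\kappa_2'-\kappa_1'}\in(1/2,1).
$$
After a successful warm-up, repeat the following rule, where $\beta$ is the current accumulator:

- if $\beta<T^{s_\star}$, launch with $n=\lfloor T/\Lambda^2\rfloor$;
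- if $T^{s_\star}\le\beta<FT$, make a crossing.

Stop when a launch or crossing fails, or when $\beta\ge FT$. The first move is a launch, so every crossing starts at $\pm D\mathbf e$. The values of $\beta$ grow at least geometrically. Hence there are $O(\Lambda)$ moves, of total length $O(\Lambda T^{s_\star}+T/\Lambda)=o(T)$. If all succeed, the run freezes.

Let $\pi_i$ be the conditional success probability of move $i$, and let $y_i=\log\beta$ at its start. Then
$$
-\log\pi_i\le
\begin{cases}
(2y_i-\Lambda)_++O(\log\Lambda)&\text{for a launch},\\
y_i+O(\log\Lambda)&\text{for a crossing}.
\end{cases}
$$
For launches, the values $y_i$ are below $s_\star\Lambda$ and at least $\kappa_1'$ apart. For crossings, they lie in $[s_\star\Lambda,\Lambda+\log F]$ and are at least $\kappa_2'$ apart. Comparison with integrals gives, on every path,
$$
\begin{aligned}
-\sum_i\log\pi_i&\le\Bigl(\frac{(s_\star-1/2)^2}{\kappa_1'}+\frac{1-s_\star^2}{2\kappa_2'}\Bigr)\Lambda^2+C\Lambda\log\Lambda\\
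&=\Bigl(\frac1{2\kappa_2'}-\frac1{4(2\kappa_2'-\kappa_1')}\Bigr)\Lambda^2+C\Lambda\log\Lambda=:H_T .
\end{aligned}
$$
Condition on a successful warm-up. The product $\prod_i\mathbf 1\{\text{move }i\text{ succeeds}\}/\pi_i$ has mean one, since it is a martingale stopped after a bounded number of moves. It vanishes unless all moves succeed, and it is at most $e^{H_T}$. The run therefore freezes with probability at least $\frac12e^{-H_T}$. Since $\varepsilon_0$ does not depend on $\tau$, letting $T\to\infty$ and then $\tau\to0$ proves the lower bound in (3.2).

### B.4 One oracle for all horizons

Before the first query, draw an integer $n\ge n_0$ with probability proportional to $n^{-2}$, where $n_0$ is large. Run the oracle constructed for $T=2^n$. If $D<\eta/2$, use radii $\tau_n$ that tend to zero so slowly that the freezing probability is at least $\exp(-(I+o(1))\log^22^n)$.

Assumptions 2 and 3 hold conditionally on $n$. By the tower property, they hold for the natural filtration. By (B.7), component $n$ serves every horizon in $[2^n,2^{n+1}]$, and selecting it costs a factor $O(n^2)$. This completes the proof of Theorem 3.1. ∎

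## C Proof of Theorem 3.4

Smoothness and Assumption 3 bound the error by a constant. For $D\ge\eta/2$, the remaining upper bound follows from (A.1) or (A.4), together with (A.3) and Chebyshev's inequality. For $D<\eta/2$, it follows from Theorem 3.7.

We turn to the lower bounds. Put $\lambda_0=\min\{L,b_0/\eta\}$. All curvatures below are at most $\lambda_0$, so an exact-gradient step multiplies each coordinate by a number in $[0,1]$. Unused coordinates have zero gradient.

### C.1 The case $D\ge\eta/2$

Let $B=\theta\sqrt{T/\delta}$, where $\theta>0$ is a small constant. Set
$$
h=\frac{\sigma^2}B,\qquad a=\min\Bigl\{\lambda_0,\frac B{2\eta T}\Bigr\},\qquad f(x)=\frac h\eta\,(x)_+^2+\frac a2\,(-x)_+^2 .
$$
For large $T$, uniformly in $\delta$, we have $2h/\eta\le\lambda_0$.

At time one, return $\pm b_0/\sqrt3$ with probability $\min\{1/2,\,3\sigma^2/(2b_0^2)\}$ each, and zero otherwise. Then $x_2\in\{0,\pm\eta/2\}$. Switch the noise off unless $x_2=\eta/2$. At that point $f'=h$. There, return $B$ with probability $\sigma^2/B^2$ and zero otherwise, until the first pulse, and use exact gradients afterward. For large $T$ the pulse lands in $(-\eta/2,-\eta/4]$. The oracle is admissible.

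The pulse occurs by time $T/16$ with probability at least $c\min\{1,\delta/\theta^2\}$, where $c$ does not depend on $\theta$. This exceeds $\delta$ when $\theta$ and $\delta_0$ are small. On that event, every later iterate up to time $T$ is at most $-\eta/8$, because $\eta aT/B\le1/2$. Hence $\bar x_T\le-\eta/16$, and
$$
f(\bar x_T)\ge a\eta^2/512\ge c\min\{1,(\delta T)^{-1/2}\}.
$$
The instance is scalar, so it serves both algorithms.

### C.2 The case $D<\eta/2$ for AdaGrad-Norm

Let $R=e^{\kappa_2}$, and fix an integer $1\le k\le k_{\max}:=\lceil\log T/\kappa_2\rceil$. All constants and thresholds on $T$ are uniform in $k$. For a small constant $\theta>0$, set
$$
B=\theta\sqrt{T/k},\qquad h=\frac{\sigma^2}{2B},\qquad n=k+\lceil\log_RB\rceil .
$$

**The path and the objective.** In $\mathbb R^2$, define
$$
P_0=0,\qquad P_j=(-1)^{j-1}D\mathbf e_1\ \ (1\le j\le n),\qquad P_{n+1}=0,\qquad P_{n+2}=D\mathbf e_2 .
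$$
Let $\beta_0=b_0$ and
$$
\beta_j=\beta_{j-1}e^{\kappa(\|P_j-P_{j-1}\|)},\qquad G_j=\frac{\beta_j}\eta(P_{j-1}-P_j),\qquad\mu_j=\|G_j\| .
$$
The gradient value $G_j$ takes the state $(P_{j-1},\beta_{j-1})$ to $(P_j,\beta_j)$. All but three of these steps are diameters. So, with constants independent of $\theta$,
$$
\mu_j\asymp\beta_j\asymp R^j\asymp BR^{k+j-n}.\tag{C.1}
$$
The objective is
$$
f(u,v)=\frac h{2D}u^2+\frac a2v^2,\qquad a=\min\Bigl\{\lambda_0,\frac{\beta_{n+2}}{2\eta T}\Bigr\}.
$$
For large $T$, $h/D\le\lambda_0$.

**The oracle.** In stage $j$, the state is $(P_{j-1},\beta_{j-1})$. The oracle returns $G_j$ with probability $p_j$, which completes the stage. It returns a vector $A_j$ with probability $q_j$, which aborts the construction. Otherwise it returns zero, and the state is unchanged. After an abort or the final stage, it returns exact gradients. The parameters are as follows.

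1. For $j\in\{1,n+2\}$, take $A_j=-G_j$ and $p_j=q_j=\min\{1/2,\ \sigma^2/(2\mu_j^2)\}$.
2. For $2\le j\le n+1$ with $\mu_j\le B$, take $p_j=h/\mu_j$ and $q_j=0$.
3. For $2\le j\le n+1$ with $\mu_j>B$, take $p_j=\sigma^2/(2\mu_j^2)$, $A_j=BG_j/\mu_j$, and $q_j=(h-p_j\mu_j)/B\ge0$.

In case 1, the mean is $0=\nabla f(0)$. In cases 2 and 3, it is $hG_j/\mu_j=\nabla f(P_{j-1})$. The second moment is at most $\sigma^2$ in every case, since $hB=\sigma^2/2$. The probabilities are valid for large $T$, because $h\to0$ and $p_j+q_j\le h/B$ in case 3. An abort lands at $-P_j$ in case 1, and between $P_{j-1}$ and $P_j$ in case 3. Thus the oracle is admissible.

**The probability of completion.** Stage one is completed at the first query with probability at least $c$.

The stages in case 2 never abort. By (C.1), their expected total duration is at most $CB/h\le C\theta^2T$. Fix $\theta$ so that this is at most $T/16$. With probability at least $1/2$, they take at most $T/8$ steps.

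By (C.1), there are at most $C_1k$ other stages, namely those in case 3 and stage $n+2$. For large $T$, each has $p_j=\sigma^2/(2\mu_j^2)$ and $p_j+q_j\le Ck/T$. Each is therefore completed within $w=\lfloor T/(4C_1k)\rfloor$ steps with probability at least
$$
wp_j(1-Ck/T)^w\ge cB^2/\mu_j^2\ge cR^{-2(k+j-n)} .
$$
The stages use independent randomness, and the numbers $k+j-n$ are distinct integers not exceeding $k+2$. Hence all stages finish before time $T/2$ with probability at least
$$
c^kR^{-(k+2)(k+3)}\ge\exp(-\kappa_2k^2-C_2k).\tag{C.2}
$$

**The error.** On this event, the second coordinate is zero until completion. Afterward it is at least $D(1-\eta a/\beta_{n+2})^T\ge D/2$ up to time $T$. Therefore
$$
f(\bar x_T)\ge\frac{aD^2}{32}\ge c\min\Bigl\{1,\frac{R^k}{\sqrt{kT}}\Bigr\}.\tag{C.3}
$$
Let $k_0=\lfloor\sqrt{\ell/\kappa_2}-C_2/\kappa_2\rfloor$, and choose $\delta_0$ so that $k_0\ge1$. Take $k=\min\{k_0,k_{\max}\}$. Then $\kappa_2k^2+C_2k<\ell$, so (C.2) exceeds $\delta$.

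If $k=k_0$, then $R^k/\sqrt k\ge c\Psi(\delta)$. If $k=k_{\max}$, then $R^k\ge T\ge\sqrt{kT}$. In both cases (C.3) is the claimed lower bound.

### C.3 Coordinate-wise AdaGrad

Run the preceding construction with $\sigma/\sqrt2$ in place of $\sigma$. Every iterate and every oracle value lies on a coordinate axis. Let $S(u,v)=(u+v,u-v)$, and use the objective $\widetilde f(x)=2f(S^{-1}x)$ with oracle values $Sg_t$.

Since $S$ is symmetric and $S^2$ is twice the identity, $\nabla\widetilde f(Sx)=S\nabla f(x)$. The Hessian eigenvalues are unchanged, and the variance is at most $\sigma^2$. Both coordinates of $Sg_t$ have absolute value $\|g_t\|$. Hence both accumulators equal $b_t$, and the AdaGrad iterates are $Sx_t$. Finally, $\|Sx_t\|_\infty=\|x_t\|\le D$ and $\widetilde f(S\bar x_T)=2f(\bar x_T)$. This completes the proof of Theorem 3.4. ∎

## D Proof of Theorem 3.7

Let $R=e^{\kappa_2}$, and let $\chi_t$ be the indicator of $\{\max_{s\le t+1}\|x_s\|\le D\}$. It is $\mathcal F_t$-measurable. On $\{\chi_t=1\}$ we have $b_s\le Rb_{s-1}$ for all $s\le t$, so $b_t$ and $N_t$ are bounded there. For $k\ge1$, take $\varphi(u)=u^{2k}$ and define
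$$
v_k(t)=\mathbb E[\chi_tV_t]=\mathbb E\bigl[\chi_t(b_t^{2k}+N_t^{2k})\bigr],\qquad v_0(t)=1 .
$$

Work on $\{\chi_{t-1}=1\}$, and let $\pi=\mathbb E_t[1-\chi_t]$ be the conditional probability of exit. Since $\mathbb E_tY_t=0$, the Cauchy–Schwarz inequality gives
$$
|\mathbb E_t[\chi_tY_t]|=|\mathbb E_t[(1-\chi_t)Y_t]|\le\frac{D\sigma}K\sqrt\pi .
$$
Write $N=N_{t-1}$ and $m=m_{t-1}$. By Lemma A.1 and (A.2),
$$
\begin{aligned}
\mathbb E_t[\chi_tV_t]&\le V_{t-1}-\pi N^{2k}+2k\frac{D\sigma}K|N|^{2k-1}\sqrt\pi+C(Rm)^{2k-2}\\
&\le V_{t-1}+k^2\frac{D^2\sigma^2}{K^2}m^{2k-2}+C(Rm)^{2k-2}\\
&\le V_{t-1}+HR^{2k}m^{2k-2}.
\end{aligned}
$$
The second line completes the square in $\sqrt\pi$. In the third, $H\ge b_0^2$ is independent of $k$, because $k^2R^{-2k}$ is bounded. Taking expectations,
$$
v_k(t)\le v_k(t-1)+HR^{2k}v_{k-1}(t-1),\qquad v_k(0)\le H^k .
$$
Induction and Pascal's rule give
$$
v_k(T)\le H^kR^{k(k+1)}\binom{T+k}k\le\bigl(eH(1+T/k)R^{k+1}\bigr)^k.\tag{D.1}
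$$
By Markov's inequality, $\mathbb P\{\chi_T=1,\ m_T>y\}\le\delta$ for
$$
y=\sqrt{eH(1+T/k)}\,\exp\Bigl(\frac{\kappa_2(k+1)}2+\frac\ell{2k}\Bigr).
$$

Take $k=\lceil\sqrt{\ell/\kappa_2}\rceil$. The exponent is then at most $\sqrt{\kappa_2\ell}+\kappa_2$. If $k\le T$, we get $y\le C\sqrt T\,\Psi(\delta)$, and (A.1) proves the claim.

If $k>T$, then $\sqrt{\ell/\kappa_2}>T$, and $e^u\ge u$ gives $\Psi(\delta)\ge c\sqrt T$. The claim then follows from the bound $f(\bar x_T)\le LD^2/2$ on $\{\chi_T=1\}$.

For AdaGrad, define $\chi_t$ with $\|\cdot\|_\infty$. The same argument proves (D.1) in each coordinate. By Minkowski's inequality, the $L^{2k}$ norm of $\chi_T\sum_im_{T,i}$ is at most $d$ times the bound for one coordinate. Markov's inequality and (A.4) finish the proof. ∎
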